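# Point Conditions for the Symmetric TSP: NP-Hard or Quasi-Polynomial

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $2k$-point condition on a symmetric distance matrix requires that, on any $2k$ cities taken in increasing order, one fixed perfect matching is no longer than a second, edge-disjoint one. The complexity of the travelling salesman problem (TSP) under such a condition is known for $k=2$. We classify every single condition, for every $k$. An explicit criterion tells whether the TSP remains NP-hard or can be solved in $n^{O(\log n)}$ time by searching an exponential neighborhood. Of the 120 distinct six-point inequalities, 78 are NP-hard and 42 are quasi-polynomial. For each $k\ge 6$ we also give a condition under which the TSP is neither polynomially solvable nor NP-hard, unless 3-SAT with $\nu$ variables can be solved in $2^{O(\sqrt\nu)}$ time.

## 1 Introduction

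An instance of the symmetric TSP is a symmetric $n\times n$ matrix $C$, whose entries we write as $c(u,v)$. The task is to find a shortest tour through the cities $1,\dots,n$. Many solvable cases of this problem [2] are defined by exchange inequalities of the following kind.

Let $k\ge2$, and let $M$ and $N$ be edge-disjoint perfect matchings on the *points* $1,\dots,2k$. A *placement* is a strictly increasing map from the points to the cities. It gives the two matchings lengths $c(M)$ and $c(N)$. The matrix satisfies the *$2k$-point condition* $M\le N$ if $c(M)\le c(N)$ for every placement.

For $k=2$ there are three matchings,
$$\mathcal A=12|34,\qquad \mathcal B=13|24,\qquad \mathcal C=14|23,$$
and six conditions. Deineko, Klinz and Woeginger [4] studied these systematically. The TSP is polynomially solvable under $\mathcal A\le\mathcal B$ [7], $\mathcal A\le\mathcal C$ [16] and $\mathcal C\le\mathcal B$ [4]. It is NP-hard under the other three conditions [5, 6, 15]. The complete four-point classification appears in [3].

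Four-point conditions correspond to 2-opt moves. The paper [4] ends by asking for the classification of the 480 six-point conditions that come from 3-opt moves, and of their pairs, and suggests doing this by computer. We know of no classification beyond four points.

We give one for single conditions with any number of points. The borderline of NP-hardness has a short description, and all conditions on the other side are solved by one quasi-polynomial algorithm. We also show that, under a weak complexity assumption, "quasi-polynomial" cannot be replaced by "polynomial". So the alternative between polynomial and NP-hard cases, which holds for four points, does not extend to all $k$.

**Outline.** Section 2 states the classification. Section 3 treats the NP-hard conditions and Section 4 the remaining ones. Section 5 deals with conditions of intermediate complexity.

**Notations.** The partner of point $p$ in $M$ is $M(p)$. An edge $\{p,q\}$ with $p<q$ has *left end* $p$ and *right end* $q$. Let $f(M)$ be the smallest right end in $M$, and $\ell(M)$ the largest left end.

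We call $M$ *bipartite* if all its edges join $\{1,\dots,k\}$ to $\{k+1,\dots,2k\}$. In that case $f(M)=k+1$. Otherwise $f(M)\le k<\ell(M)$.

The *slack* of a placement is $c(N)-c(M)$. It does not change if $\pi(u)+\pi(v)$ is subtracted from every entry $c(u,v)$. *Reflection* means reversing the order of both points and cities. Running times count arithmetic operations, and their constants depend on the condition.

## 2 $2k$-point conditions: classification

**Definition 2.1.** The condition $M\le N$ is of

- *type I* if $f(M)<f(N)$ and $\ell(M)>\ell(N)$;
- *type II* if $M$ and $N$ are both bipartite and $N$ contains the edges $\{1,k+1\}$ and $\{k,2k\}$.

Each type is preserved by reflection.

**Theorem 2.2.** *Fix a $2k$-point condition. If it is of type I or II, then the TSP on matrices satisfying it can be solved in $n^{O(\log n)}$ time. Otherwise the TSP on these matrices is NP-hard.*

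For $k=2$, type I consists of $\mathcal A\le\mathcal B$ and $\mathcal A\le\mathcal C$, and type II consists of $\mathcal C\le\mathcal B$.

For $k=3$ there are $15\cdot8=120$ distinct inequalities. Each arises once from each of the four proper 3-opt reconnections, which accounts for the number 480 in [4]. Table 1 lists the outcome.

| $N$ | $M$ (edge-disjoint from $N$) | Number | Complexity |
|---|---|---|---|
| any bipartite matching | any non-bipartite matching | 36 | $n^{O(\log n)}$ |
| 13 25 46, 13 26 45, 15 23 46 or 16 23 45 | 12 34 56 | 4 | $n^{O(\log n)}$ |
| 14 25 36 | 15 26 34 or 16 24 35 | 2 | $n^{O(\log n)}$ |
| all other pairs | | 78 | NP-hard |

*Table 1: Classification of six-point conditions.*

Now consider the following analogue of the Demidenko condition $\mathcal A\le\mathcal B$:
$$(D_k)\qquad \sum_{r=1}^k c(i_{2r-1},i_{2r})\ \le\ \sum_{r=1}^k c(i_r,i_{r+k})\qquad\text{for all } i_1<\dots<i_{2k}.$$
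It is of type I.

**Theorem 2.3.** *Let $k\ge6$ and $0\le\varepsilon<1$. If the TSP under $D_k$ can be solved in $n^{O(\log^\varepsilon n)}$ time, then 3-SAT with $\nu$ variables can be solved in $2^{O(\nu^{(1+\varepsilon)/2})}$ time. In particular, unless 3-SAT can be solved in $2^{O(\sqrt\nu)}$ time, the TSP under $D_k$ is neither polynomially solvable nor NP-hard.*

The last assumption is far weaker than the Exponential Time Hypothesis. We avoid that hypothesis in view of recently announced subexponential algorithms such as [17].

## 3 NP-hard conditions

Both reductions start from the Hamiltonian cycle problem for a finite induced subgraph $G$ of the square grid, which is NP-complete [13]. Let $G$ have $n$ vertices and put $\rho=3kn^2$. We build an integer matrix that satisfies the condition and has a tour of length at most $0$ exactly when $G$ is Hamiltonian. Its entries have polynomially many bits. We specify $c(x,y)$ for $x<y$.

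**Proposition 3.1.** *If $M$ and $N$ are not both bipartite and the condition is not of type I, then the TSP is NP-hard.*

*Proof.* By reflection we may assume $f:=f(N)\le f(M)$. Then $N$ is not bipartite, so $\ell:=\max\{\ell(M),\ell(N)\}$ exceeds $f$. The graph $G$ is bipartite, and we may assume that its sides are $L=\{1,\dots,m\}$ and $R=\{m+1,\dots,2m\}$. Define
$$c(x,y)=\begin{cases}\rho^{\,n+1-y}(m+\sigma x)& x,y\in L,\\ \eta\,\rho^{\,x-m}\,y& x,y\in R,\\ 0& x\in L,\ y\in R,\ xy\in E(G),\\ 1&\text{otherwise.}\end{cases}$$
Here $\sigma$ is the sign of $N(f)-M(f)$. If $\ell$ is a left end in both matchings, $\eta$ is the sign of $N(\ell)-M(\ell)$. If $\ell$ is a left end only in $N$, then $\eta=1$, and if only in $M$, then $\eta=-1$.

Consider a placement. Suppose that point $f$ lies in $L$. The highest power of $\rho$ occurs exactly on the edges with right end $f$. One of these belongs to $N$, and at most one belongs to $M$. By the choice of $\sigma$, this power has a positive coefficient in the slack.

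Suppose instead that point $f$ lies in $R$. Then no edge of $M\cup N$ lies inside $L$, and the highest power occurs exactly on the edges with left end $\ell$. Its coefficient is positive by the choice of $\eta$. In both cases this term outweighs all others, so the condition holds.

A tour with an edge inside $L$ has length at least $\rho^{m+1}-n^2\rho^m>0$. Any other tour alternates between $L$ and $R$, and its length is the number of its edges outside $G$. ∎

**Proposition 3.2.** *If $M$ and $N$ are both bipartite and the condition is not of type II, then the TSP is NP-hard.*

*Proof.* By reflection we may assume $\{k,2k\}\notin N$. Number the vertices $(a,b)$ of $G$ lexicographically by $(a+b,a)$. This is the usual one-queue layout of the grid [11]: if $\{x,y\}$ and $\{x',y'\}$ are edges with $x<y$, $x'<y'$ and $x<x'$, then $y\le y'$.

Hence the cells $(x,y)$, $x<y$, that represent edges of $G$ lie on a monotone lattice path from $(1,1)$ to $(n,n)$. Each step of this path enters one new row or one new column. The *time* of a row or column is the number of the step that enters it. Row 1 and column 1 have time $0$.

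On the path, let $c(x,y)=0$ if $xy\in E(G)$ and $c(x,y)=1$ otherwise. Off the path, let $T$ be the larger of the times of row $x$ and column $y$, and put
$$c(x,y)=\begin{cases}\rho^T(n+1+\sigma y)&\text{if row $x$ has time }T,\\ \rho^T(n+1+\eta x)&\text{if column $y$ has time }T.\end{cases}$$
Here $\sigma$ and $\eta$ are the signs of $N(k)-M(k)$ and $N(2k)-M(2k)$. The tours of length at most $0$ are the Hamiltonian cycles of $G$.

A placement selects rows $x_1<\dots<x_k$ and columns $y_1<\dots<y_k$. The latest of these is row $x_k$ or column $y_k$, and its time $T$ is positive. Suppose that it is row $x_k$; the other case is symmetric.

All selected columns were entered before this row. So the only selected cell of the row that can lie on the path is $(x_k,y_k)$, and $N$ does not use that cell. The cell of $N$ in this row therefore exceeds the cell of $M$ by at least $\rho^T-1$. The other $k-1$ cells of $M$ are each at most $(2n+1)\rho^{T-1}$. Thus the slack is positive. ∎

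## 4 TSP under conditions of types I and II

We show that some optimal tour avoids a large crossing pattern. Tours that avoid it lie in a neighborhood that can be searched by dynamic programming.

**Definition 4.1.** An *$m$-cross* consists of four sets of cities $X<Z<Y<W$, each of size $m$, together with a perfect matching between $X$ and $Y$ and one between $Z$ and $W$. It is *stable* if there are potentials $\pi$ on its $4m$ cities such that $c(u,v)-\pi(u)-\pi(v)$ is zero on its $2m$ edges and positive on all other pairs of these cities.

### 4.1 From optimal tours to potentials

Call a matrix *generic* if its entries above the diagonal are linearly independent over $\mathbb Q$. The next proposition does not assume any point condition.

**Proposition 4.2.** *For every $m$ there is a $K$ with the following property. If an optimal tour of a generic matrix contains a $K$-cross, then the matrix has a stable $m$-cross.*

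*Proof.* Orient the tour, so that each of its edges has a tail and a head. List the edges of each of the two matchings in tour order. After discarding about half of each list, we may assume that the two lists occupy disjoint stretches of the tour.

For an end $u$ of a listed edge, let $\bar u$ be the other end. For ends $u,v$ of different listed edges put
$$c'(u,v)=c(u,v)-\tfrac12c(u,\bar u)-\tfrac12c(v,\bar v).$$
A *circuit* is a cyclic sequence of distinct ends $u_1,\dots,u_r$, $r\ge2$, in which consecutive ends belong to different edges. Its *value* is $\sum_s c'(\bar u_s,u_{s+1})$, which is nonzero by genericity.

A circuit is *proper* if its ends belong to $r$ different edges. Its value is then the change in length caused by replacing the edges $\{u_s,\bar u_s\}$ with the edges $\{\bar u_s,u_{s+1}\}$. This replacement need not give a tour.

Two circuits have the same *shape* if they correspond under an order-preserving map within each list that respects heads and tails. If $K$ is large, the product Ramsey theorem [9] gives sublists of $16m^2$ edges each on which, for $r\le4m$, the sign of a circuit depends only on its shape. We work in these sublists.

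*Step 1: proper circuits with $r\le4m$ are positive.* Suppose that $u_1,\dots,u_r$ is proper and negative. Choose $r$ disjoint blocks, each of $r$ consecutive edges of a sublist, arranged in the same way as the edges of $u_1,\dots,u_r$. Number the edges of block $s$ along the tour if $u_s$ is a tail, and against the tour if $u_s$ is a head. Let $u_s^\alpha$ be the end of the $\alpha$-th edge of block $s$ that corresponds to $u_s$.

The tour passes through block $s$, in one direction or the other, as
$$u_s^1,\bar u_s^1\sim u_s^2,\bar u_s^2\sim\dots\sim u_s^r,\bar u_s^r,$$
where $\sim$ denotes a connecting path. For each $\alpha$ the circuit $u_1^\alpha,\dots,u_r^\alpha$ is negative. Perform all $r$ replacements at once. With subscripts modulo $r$, the new path starting at $u_s^1$ is
$$u_s^1,\bar u_{s-1}^1\sim u_{s-1}^2,\bar u_{s-2}^2\sim\dots\sim u^r_{s-r+1},\bar u_{s-r}^r .$$
It ends at $\bar u_s^r$, as the old one did. Together the $r$ new paths use every connecting path exactly once. So the result is a shorter tour, a contradiction.

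*Step 2: all circuits on the first $m$ edges of the two sublists are positive.* Suppose that one is negative. Represent each of these $2m$ edges $e$ by two consecutive edges $e^0,e^1$ of its sublist, preserving the order. Choose independent uniform bits $\beta(e)$.

Moving each $u_s$ from its edge $e$ to $e^{\beta(e)}$ gives a circuit of the same shape, which is negative. Now instead move $u_s$ to $e^{\beta(e)}$ if it is a tail, and to $e^{1-\beta(e)}$ if it is a head. This gives a proper circuit with $r\le 4m$.

Each summand of the value involves two different edges $e$, so the two random circuits have the same expected value. Hence some proper circuit is negative, contrary to Step 1.

*Step 3: potentials.* On the $4m$ ends from Step 2, form a digraph with an arc $u\to v$ of length $c'(\bar u,v)$ whenever $u$ and $v$ belong to different edges. All its cycles are positive. So there is a function $\varphi$ with $\varphi(v)-\varphi(u)<c'(\bar u,v)$ on every arc. Put
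$$\pi(u)=\tfrac12\big(c(u,\bar u)+\varphi(u)-\varphi(\bar u)\big).$$
Then $\pi(u)+\pi(\bar u)=c(u,\bar u)$. For all other pairs, adding the inequalities of the arcs $\bar u\to v$ and $\bar v\to u$ gives $\pi(u)+\pi(v)<c(u,v)$. ∎

### 4.2 Excluding stable crosses

**Proposition 4.3.** *For every condition of type I or II there is an $m$ such that no matrix satisfying it has a stable $m$-cross.*

*Proof.* Suppose that stable $m$-crosses exist for all $m$. Subtract their potentials and number the edges of each matching in the order of their left ends. By the Erdős–Szekeres theorem we may assume that the right ends are monotone, in directions independent of $m$.

We pass to a limit by the method of Ehrenfeucht and Mostowski [8]. There is a symmetric array with entries in an ordered field, on cities $x_i\in X$, $z_i\in Z$, $y_i\in Y$, $w_i\in W$ ($i\in\mathbb Q$), with these properties:

- **(a)** $X<Z<Y<W$, and each of the four sets is strictly monotone in its index.
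- **(b)** The condition holds, $c(x_i,y_i)=c(z_i,w_i)=0$, and all other off-diagonal entries are positive.
- **(c)** The sign of an integer linear form in the entries inside $X\cup Y$ is invariant under order-preserving changes of the indices.

Indeed, any finitely many of these requirements can be met over $\mathbb R$, by applying Ramsey's theorem to a large stable cross. The compactness theorem then gives the array.

An *ideal* is a convex additive subgroup of the field. By (b):

> (∗) If all $N$-entries of a placement lie in an ideal, then so do all its $M$-entries.

For $\gamma>0$, the elements $a$ with $s|a|\le\gamma$ for all integers $s$ form an ideal. We write $o(\gamma)$ for any element of it. A *cell* is a bounded nonempty open interval $J$ of $\mathbb Q$. We put $X(J)=\{x_i:i\in J\}$, and similarly for the other sets. Since cells are dense and have no endpoints, there is always room for further points in a placement.

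**Claim.** *Let $g(i,j)$, for $i<j$, be one of $c(y_i,y_j)$, $c(x_i,y_j)$, $c(x_j,y_i)$. Suppose that for each cell $J$, all values of $g$ lie in the ideal generated by its values on $J$. Then there is a $\gamma>0$ such that every value of $g$ is $\gamma+o(\gamma)$.*

Call two index pairs *separated* if one lies entirely before the other. By the hypothesis and (c), there is one integer $b$ with $g(p)\le b\,g(p')$ for all separated pairs $p,p'$. Fix an integer $s$ and take an infinite sequence of mutually separated pairs. By the pigeonhole principle, two of their values differ by at most a fraction $1/s$ of either. By (c), this holds for all separated pairs. Any two pairs are both separated from a third, so the Claim follows.

**Type I.** Put $f=f(M)$ and $\ell=\ell(M)$. Inside each of $\{1,\dots,f\}$ and $\{\ell,\dots,2k\}$, the matching $M$ has exactly one edge and $N$ has none.

Call $c(x_i,y_j)$ *good* if $y_j$ lies on the same side of $y_i$ as $M(1)$ lies of $N(1)$. By (a), the good entries are either all those with $i<j$ or all those with $i>j$. Let $S(J)$ be the ideal generated by the entries inside $Y(J)$. We use two kinds of placements.

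- **(P1)** Given a good entry $c(x_i,y_j)$ with $i,j\in J$, put point $1$ at $x_i$, point $N(1)$ at $y_i$, point $M(1)$ at $y_j$, and all other points in $Y(J)$.
- **(P2)** Put points $1,\dots,f$ in $X(J)$ and the others in $Y(J)$, so that all entries between the two groups are good. The edge $\{M(f),f\}$ can be put on any prescribed pair in $X(J)$.

By (∗) and (P1), the good entries with indices in $J$ lie in $S(J)$. By (P2), so do the entries inside $X(J)$. By reflection, the entries inside $Y(J)$ lie in the ideal generated by those inside $X(J)$. So either set of entries generates $S(J)$. The same argument applies to $Z$ and $W$, and gives ideals $S'(J)$.

We show that $S(J)=S'(J')$ for all cells $J,J'$. Put point $1$ at any $x_i$ and point $N(1)$ at $y_i$. Put the points between them in $Z(J')$ and the later points in $W(J')$, so that all entries between these two groups are good. All $N$-entries lie in $S'(J')$.

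The $M$-partner of $N(1)$ is not point $1$. It therefore goes to $Z(J')$ or to $W(J')$, and its city there can be prescribed. By (∗), one of the following holds.

- All entries between $Y$ and $Z(J')$ lie in $S'(J')$. Then put points $\ell,\dots,2k$ in $Y$ and the others in $Z(J')$.
- All entries between $Y$ and $W(J')$ lie in $S'(J')$. Then put points $1,\dots,f$ in $Y$ and the others in $W(J')$.

In either case (∗) shows that every entry inside $Y$ lies in $S'(J')$. Hence $S(J)\subseteq S'(J')$, and reflection gives the opposite inclusion.

So $S(J)$ does not depend on $J$. By the Claim, all entries inside $Y$ equal $\gamma+o(\gamma)$. In (P1), each matching has $k-1$ edges inside $Y$, so every good entry is $o(\gamma)$. In (P2), the matching $M$ has $k-f+1$ edges inside $Y$, while $N$ has $k-f$ such edges and $f$ good ones. Thus
$$(k-f+1)\gamma\le(k-f)\gamma+o(\gamma),$$
a contradiction.

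**Type II.** A *block* is a set of entries $X(J_1)\times Y(J_2)$ or $Z(J_1)\times W(J_2)$, where $J_1,J_2$ are cells. Call $c(x_i,y)$, $y\in Y$, a *right entry* if $y>y_i$.

Suppose that a block $P\times R$ of $Z\times W$ lies in an ideal $S$. Put point $1$ at $x_i$, points $2,\dots,k$ in $P$, point $k+1$ at $y_i$, and the others in $R$. Since $\{1,k+1\}\in N$, all $N$-entries lie in $S$. The $M$-edge at point $k+1$ shows that all entries of $P\times Y$ lie in $S$.

Now move the points $k+2,\dots,2k$ into $Y$, after $y_i$. All $N$-entries again lie in $S$. The $M$-edge at point $1$ shows that all right entries lie in $S$.

The reflected argument uses $\{k,2k\}\in N$. It shows that if a block of $X\times Y$ lies in $S$, then so do all entries $c(z,w_j)$ with $z\in Z$ and $z<z_j$. These include a block of $Z\times W$. Combining the two arguments gives:

> (∗∗) An ideal that contains a block of $X\times Y$ contains all right entries.

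The right entries with indices in any given cell include a block. By the Claim, all right entries equal $\gamma+o(\gamma)$.

Put point $1$ at $x_i$, point $k+1$ at $y_i$, and points $2,\dots,k$ anywhere in $X$ after $x_i$. Put the remaining points in $Y$, after the partners of all $k$ chosen cities of $X$. Then $N$ consists of a zero and $k-1$ right entries. The matching $M$ consists of $k-1$ right entries and one entry $c(x,y_i)$, where $x>x_i$ can be prescribed.

Therefore $c(x,y_i)=o(\gamma)$ for all $i$ and all $x\in X$ with $x>x_i$. These entries include a block. By (∗∗) all right entries are $o(\gamma)$, a contradiction. ∎

**Corollary 4.4.** *For every condition of type I or II there is a $K$ such that every matrix satisfying it has an optimal tour without a $K$-cross.*

*Proof.* For generic matrices, combine Propositions 4.2 and 4.3.

For $x<y$ let $c_0(x,y)=\sigma\rho^{\,n-x}y$, where $\sigma$ is the sign of $N(1)-M(1)$ and $\rho$ is large. This matrix has positive slack on every placement, because the two edges at point $1$ dominate. Adding small positive multiples of $c_0$ and then perturbing, we see that every matrix satisfying the condition is a limit of generic matrices satisfying it. Some tour is optimal for infinitely many terms of such a sequence, and hence for the limit. ∎

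### 4.3 The neighborhood

A tour has *interval width* at most $w$ if $\{1,\dots,n\}$ can be split recursively into two intervals, down to single cities, so that at most $w$ tour edges leave each interval that occurs. Pyramidal tours have interval width at most 4, so for $w\ge 4$ these tours form an exponential neighborhood.

The next proof adapts Gromov's tree approximation argument [10]. A related logarithmic bound for treewidth is due to An, Oh and Xue [1].

**Proposition 4.5.** *A tour without a $K$-cross has interval width at most $4K\lceil\log_2n\rceil+4$.*

*Proof.* An edge $\{x,y\}$, $x<y$, *covers* the gaps $x,\dots,y-1$ among the gaps $0,\dots,n$. Let $d(u)$ be the number of tour edges covering $u$, and $\kappa(u,v)$ the number covering both $u$ and $v$. Clearly $\kappa(g,g+1)\ge\max\{d(g),d(g+1)\}-2$.

Let $u<g<v$. The edges covering $u$ and $g$ but not $v$ join $[1,u]$ to $(g,v]$. The edges covering $g$ and $v$ but not $u$ join $(u,g]$ to $(v,n]$. Any $2K$ tour edges between two disjoint sets include $K$ disjoint ones, so one of these two families has fewer than $2K$ edges. Hence
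$$\kappa(u,v)\ge\min\{\kappa(u,g),\kappa(g,v)\}-2K.$$
Repeated halving gives
$$\kappa(u,v)\ge\min_{u\le g<v}\kappa(g,g+1)-2K\lceil\log_2n\rceil .$$

Start with $(0,n]$, and always split $(u,v]$ at an interior gap that minimizes $d$. In every interval obtained, all interior gaps $g$ satisfy $d(g)\ge D:=\max\{d(u),d(v)\}$. If $v-u\ge2$, it follows that $\kappa(u,v)\ge D-2-2K\lceil\log_2n\rceil$. The number of edges leaving $(u,v]$ is $d(u)+d(v)-2\kappa(u,v)$, which gives the bound. A single city is left by two edges. ∎

**Proposition 4.6.** *A shortest tour of interval width at most $w$ can be found in $n^{O(w)}$ time.*

*Proof.* A *state* consists of an interval $I$, a set of at most $w$ edges leaving $I$, and a partition of this set into pairs. It represents systems of disjoint paths that cover $I$, each of which connects the two edges of one pair. There are $n^{O(w)}$ states, and those for single cities have value $0$.

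States for two adjacent intervals can be combined if they agree on the edges between the intervals, these edges close no cycle, and at most $w$ edges leave the union. The value of the combination is the sum of the two values and the lengths of the joining edges. For each state we keep the least value obtained. At $I=\{1,\dots,n\}$ we require instead that the paths close into a single cycle. The recursion generates exactly the tours of interval width at most $w$. ∎

Corollary 4.4 and Propositions 4.5 and 4.6, together with Section 3, prove Theorem 2.2.

## 5 TSP with intermediate complexity

We now build instances in which $t$ strands of the tour pass over one another and each strand selects one set of a set cover. The strands are arranged in dyadic layers. Related layered constructions give sparse circular drawings of large treewidth [1, 12].

**Proposition 5.1.** *Let $k\ge6$. Given sets $S_1,\dots,S_a\subseteq\{1,\dots,m\}$ and $t\ge2$, one can construct an integer matrix on $n=O(2^tma)$ cities that satisfies $D_k$, and a number $\lambda$, in time polynomial in $n$. There is a tour of length at most $\lambda$ if and only if at most $t$ of the sets cover $\{1,\dots,m\}$.*

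*Proof.* **Sites and links.** Put $Q=(m+1)2^{t+2}$. For $0\le j<t$, the *sites of level $j$* are the odd multiples of $2^j$ between $0$ and $Q$. Each element $e$ has an *element site* $e\,2^{t+2}$. The *links of level $j$* are:

- the *layer links*, which join consecutive sites of level $j$;
- the *element links* $\{p,p\pm2^j\}$, for each element site $p$;
- for $j\le t-2$, one *turn link*, which is $\{2^j,2^{j+1}\}$ for even $j$ and $\{Q-2^{j+1},Q-2^j\}$ for odd $j$.

The layer and turn links form a path through all non-element sites. Its ends are $s=Q-1$ and a site $s'$ of level $t-1$. Each of $s$ and $s'$ lies on only one link.

**Cities.** Replace each site by a *cluster* of $6a$ consecutive cities, numbered locally $1,\dots,6a$. The *ring* of a cluster is the cycle formed by the edges $\{i,i+2\}$, $\{1,2\}$ and $\{6a-1,6a\}$. Cities $6\alpha-5$ and $6\alpha-3$ are the *ports of colour $\alpha$*. Two ports of a cluster are adjacent in its ring exactly when they have the same colour.

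An edge lies *over* a link if it joins the two corresponding clusters. It is *admissible* if it

- lies over a turn link, or
- lies over a layer link and joins ports of equal colour, or
- lies over an element link of $e$ and joins ports of equal colour $\alpha$, where $e\in S_\alpha$.

**The matrix.** For a set $I$ of cities, the *cut matrix* $\delta_I$ is $1$ on the edges leaving $I$ and $0$ elsewhere. Define the following matrices; all entries not specified are $0$.

- $P$ is $-1$ on ring edges.
- $H$ is the sum of $\delta_I$ over all nonempty initial segments and all nonempty final segments $I$ of clusters.
- $G_j$ is the sum of the cut matrices of the *$j$-intervals*. These are the unions of the clusters in $[x,x+2^j)$, for sites $x\ne Q-2^j$ of level $j$, and in $(x-2^j,x]$, for sites $x\neq2^j$ of level $j$.
- $B_j$ is, on an edge over a link, minus the number of ends of that link that are sites of level $j$.
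- $F$ is $-1$ on admissible edges.

Let $C$ be the sum of
$$P,\ H,\ G_0,\ B_0,\ G_1,\ B_1,\ \dots,\ G_{t-1},\ B_{t-1},\ F,$$
weighted by decreasing powers of $20kn^2$. All these matrices have integer entries of absolute value at most $4n$. So both slacks and tour lengths are compared lexicographically, in the displayed order.

**The condition holds.** Fix a placement, and let $M$ and $N$ be the two sides of $D_k$. Suppose that an interval $I$ of cities contains $r$ of the points. Then $\min\{r,2k-r\}$ edges of $N$ leave $I$, and at most $\min\{2,r,2k-r\}$ edges of $M$ do. So $\delta_I$ has nonnegative slack, and its slack is positive if $3\le r\le2k-3$.

The matrix $P$ has nonnegative slack, because the ends of an $N$-edge are at least $k$ apart. If some cluster contains three or more points, then one of its initial segments contains exactly three. In that case $H$ has positive slack and we are done.

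Assume now that every cluster contains at most two points. If no $N$-edge lies over a link, all terms have nonnegative slack. Otherwise choose an $N$-edge $\{r,r+k\}$ over a link of least level $j$. All terms before $G_j$ have nonnegative slack.

The points $r,\dots,r+k$ number at least seven. They lie in the union of one cluster and at most two $j$-intervals, and each of these intervals contains exactly one end of the link. So one of the intervals contains at least three points. It contains at most $k$ of the points $r,\dots,r+k$, and at most one further point. Since $k+1\le2k-3$, the matrix $G_j$ has positive slack. Hence $C$ satisfies $D_k$.

**Tour lengths.** We bound each term from below, assuming that all earlier terms attain their bounds.

*The term $P$.* A tour uses at most $6a-1$ edges of each ring. Equality means that it traverses each cluster in one piece, along the ring with one edge omitted. The tour then induces a cycle through the sites.

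*The term $H$.* Split a cluster into two nonempty segments. Their two cuts contribute $2$, plus twice the number of tour edges between the segments. Summing over all splits shows that $H$ is least when every omitted ring edge has the form $\{i,i+2\}$.

*The term $G_j$.* Call layer $i$ *regular* if the cycle contains a path through the sites of level $i$ in increasing order, each step of which is a layer link or a detour through the element site at the midpoint of that link. Assume inductively that all layers $i<j$ are regular.

A $j$-interval contains one site $x$ of level $j$. Its other sites are interior vertices of the $j$ regular paths. Each of these monotone paths meets the interval and has both ends outside it. Both edges at $x$ also leave the interval. So exactly $2j+2$ edges leave it, and $G_j$ is constant.

*The term $B_j$.* The bound is attained when the cycle uses two links at every site of level $j$, except that it uses one link at $s$ and at $s'$. We check that layer $j$ is then regular.

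A site of level $j$ without an element link has at most two links, so it uses all of them. Element sites are at least $8\cdot2^j$ apart. Hence every layer link whose midpoint is not an element site has an end without an element link, and is used.

Now let $p$ be an element site, $x=p-2^j$ and $y=p+2^j$. The site $x$ uses exactly one of $xy$ and $xp$, and the site $y$ uses exactly one of $xy$ and $py$. So the cycle uses either $xy$ or the detour through $p$, as required.

*The term $F$.* Since $s$ has only one link, at least one edge between clusters is inadmissible. The bound is attained when there is exactly one such edge.

Let $\lambda$ be the weighted sum of these bounds. A tour of length at most $\lambda$ attains all of them. Its only inadmissible edge between clusters must join $s$ to $s'$, so every element site lies on one of the $t$ regular paths. In each cluster the tour enters and leaves at neighbours in the ring. Admissibility therefore forces all edges between clusters on path $j$ to have one colour $\alpha_j$. Every element visited by path $j$ belongs to $S_{\alpha_j}$, so we have a cover.

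Conversely, let $S_{\alpha_0},\dots,S_{\alpha_{t-1}}$ be a cover, with repetitions allowed. Route layer $j$ through the ports of colour $\alpha_j$. Visit each element site from one layer whose set contains that element. Add edges over the turn links and an edge from $s'$ to $s$. This tour attains every bound. ∎

*Proof of Theorem 2.3.* We use the standard grouping of variables, as in [14]. Split the $\nu$ variables into $t=\lceil\sqrt\nu\rceil$ groups of size at most $t$. The elements are the clauses and the groups. For every group and every assignment to it, form a set consisting of that group and the clauses satisfied by the assignment. The formula is satisfiable exactly when $t$ of these sets cover all elements.

There are $O(\nu^3)$ elements and at most $t2^t$ sets. Proposition 5.1 therefore gives an instance with $n=2^{O(\sqrt\nu)}$ cities, and the first assertion follows. The case $\varepsilon=0$ covers polynomial algorithms.

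If the TSP under $D_k$ were NP-hard, Theorem 2.2 would give a quasi-polynomial algorithm for 3-SAT. Such an algorithm also runs in $2^{O(\sqrt\nu)}$ time. ∎

## 6 Conclusions

Unless all of NP can be solved in quasi-polynomial time, a single $2k$-point condition leaves the TSP NP-hard exactly when it is of neither type I nor type II. For conditions of these two types, an optimal tour lies in the neighborhood of tours of logarithmic interval width. Under the assumption of Theorem 2.3, some of them admit no polynomial algorithm.

Three questions remain open. First, we have not determined which conditions of types I and II are polynomially solvable, even among the 42 six-point conditions. Second, our proof gives no explicit value for the constant $K$. Third, we have not classified systems of several conditions. A system containing a condition of type I or II is quasi-polynomially solvable, but two NP-hard conditions can also combine into an easy case, as $\mathcal B\le\mathcal A$ and $\mathcal B\le\mathcal C$ do [4].
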